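\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb E}
\newcommand{\shapley}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{Training and Search Multiply: The Optimal Offline--Online Trade-off
in Deterministic Zero-Sum Markov Games with Smooth Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in the style of AlphaZero use a simulator both to train before
deployment and to search before each move. We determine the optimal rate of
exchange between the two in deterministic, discounted, two-player zero-sum
Markov games with simultaneous moves, a noiseless simulator, and an
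$\alpha$-H\"older value function on $[0,1]^d$. The discount, the finite action
sets, $\alpha$ and $d$ are fixed. With $N$ simulator calls for training and
$T$ calls per move, the least exploitability achievable in the worst case over
games and start states is
\[
  (N+T)^{-\alpha/d}\;T^{-\beta+o(1)},
\]
uniformly in $N$. Here $\beta$ is the exponent of search without learning,
which we show to exist. A learned value function followed by search attains
this rate, and no other way of combining training with search improves the
exponents. The lower bound folds a hard search tree into a game with nearly
linearly many states. For simultaneous moves we characterize $\beta$ by a
sequence of finite problems and locate it within a factor of two. For
turn-based games with Lipschitz values the exponent is explicit and the law
holds up to constants.
\end{abstract}

\section{Introduction}

An agent that faces an adversary can prepare in advance, or it can deliberate
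once it knows the situation it is in. Preparation is paid for once, but must
be spread over every situation that might arise. Deliberation is focused, but
must be repeated at each decision. Anyone who builds such an agent has to
decide how much of each to buy.

AlphaZero~\cite{silver} uses both: it trains a network offline and searches
with it online. In experiments on Hex, Jones~\cite{jones} found that the two
budgets substitute for each other along a straight line on logarithmic axes,
with ten times more training replacing about fifteen times more search. Such
measurements describe one algorithm. They do not say what determines the slope,
or whether a different design would have a better one.

Becker and Sunberg~\cite{becker} bring this architecture to continuous-state
deterministic games in which the players move simultaneously. They fit a value
function to depth-$D$ minimax backups, show that an exact backup contracts
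frontier error by $\gamma^D$, and pass learned regrets and strategies to the
search in the hope of extracting more from training. Their end-to-end bound is
conditional on a coverage coefficient, on the training loss, and on search
budgets large enough for an asymptotic guarantee to apply. This leaves open how
well any agent can play with given finite budgets, and whether it needs more
from training than a value function.

\paragraph{Contributions}
We answer both questions at the level of worst-case exponents, for
deterministic zero-sum games with an $\alpha$-H\"older value on $[0,1]^d$, with
cost measured in calls to a noiseless simulator. The optimal exploitability is
the product of the rate of learning alone and the rate of search alone
(Theorem~\ref{thm:law}). Thus, while $N\ge T$, multiplying the search budget
by a large factor $\lambda$ is worth multiplying the training budget by
roughly $\lambda^{\beta d/\alpha}$. The lower bound covers every agent,
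whatever it stores, even if its training data are labeled by a perfect solver.

Simultaneous moves are the main difficulty. We know no formula for the
exponent of optimal randomized search, so the two bounds have to be matched
without computing it. Moreover, a hard tree may have far more nodes than a good
search visits, and giving each node its own region of the state space would
lose the exponent. We construct hard games with only $O((N+T)\log 2T)$ states
(Theorem~\ref{thm:fold}). For turn-based games with Lipschitz values, a simpler
argument gives an explicit law and also bounds the benefit of a network of
limited size (Theorem~\ref{thm:turn}).

\section{Background}

A deterministic zero-sum Markov game has a state space $\mathcal S$, action
sets $\mathcal A_1,\mathcal A_2$ of sizes $m,n\ge2$, a transition map $f$, a
reward $r$ with $|r|\le1$, and a discount $\gamma\in(0,1)$. The players choose
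$a=(a^1,a^2)$ simultaneously, Player~2 pays $r(s,a)$ to Player~1, and the state
becomes $f(s,a)$. All maps are measurable. Writing $\val$ for the value of a
matrix game, the Shapley operator is
\[
  (\shapley V)(s)=\val\bigl[r(s,a)+\gamma V(f(s,a))\bigr]_a .
\]
It is a $\gamma$-contraction in the supremum norm, and its bounded fixed point
is the value $V^*$~\cite{shapley}. Put $Q^*(s,a)=r(s,a)+\gamma V^*(f(s,a))$. A
game is \emph{turn-based} if, at each state, $r$ and $f$ depend on the action
of only one player.

\subsection{Smooth Value Functions}

For $\alpha>0$, the unit H\"older ball consists of the functions on $[0,1]^d$
whose partial derivatives up to order $q=\lceil\alpha\rceil-1$ are bounded by
one, and whose derivatives of order $q$ are $(\alpha-q)$-H\"older with constant
one in the maximum norm. Let $\mathcal G_\alpha$ be the class of games on
$[0,1]^d$ with $V^*$ in this ball. Let $\mathcal G_0$ be the class of all games
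on $[0,1]^d$.

\subsection{Offline and Online Budgets}

A \emph{simulator call} takes any $(s,a)$ and returns $r(s,a)$ and $f(s,a)$. An
\emph{$(N,T)$-agent} is a randomized algorithm that makes at most $N$ calls, is
then told the start state $s_0$, and plays as Player~1 with at most $T$ further
calls before each move. Calls may be adaptive, and memory and other computation
are unrestricted. Its \emph{exploitability} is
\[
  V^*(s_0)-\inf_{\text{opponents}}\E\sum_{j\ge0}\gamma^j r(s_j,a_j).
\]
Let $\mathcal E_\alpha(N,T)$ be the infimum over $(N,T)$-agents of the supremum
of this quantity over games in $\mathcal G_\alpha$ and start states. The case
of Player~2 is symmetric.

Throughout, $\gamma,m,n,d,\alpha$ are fixed. Positive constants $c,C$ may
depend on them and on a fixed exponent $p$ or slack $\xi$, but never on the
budgets.

\section{Related Work}

Search without learning has a long history. Kearns, Mansour and Ng~\cite{kmn}
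give planning bounds independent of the state space. Hren and Munos~\cite{hren}
obtain the rate $T^{-\log(1/\gamma)/\log m}$ for deterministic single-agent
problems. Saks and Wigderson~\cite{sw} determine how much randomization saves
on alternating trees. For simultaneous moves, Kova\v r\'ik and
Lis\'y~\cite{kl} prove convergence of Monte Carlo tree search with averaged
backups.

On the learning side, Shah et al.~\cite{shah} analyze an AlphaZero-like method
for turn-based games with Lipschitz values. With noisy rewards, they bound the
cost of learning the value function between
$\widetilde\Omega(\varepsilon^{-(d+2)})$ and
$\widetilde O(\varepsilon^{-(d+4)})$. Our training procedure is assembled from
known parts: fitted depth-$D$ backups~\cite{becker}, a coarse-to-fine
schedule~\cite{chow}, and lookahead as a way to stabilize function
approximation~\cite{ws}.

The closest theoretical result we know is that of
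Belomestny~\cite{belomestny}. For two-action Markov decision processes with
known Lipschitz rewards and nonexpansive, possibly stochastic transitions, he
shows that the logarithm of the cost of evaluating one state has order
$\min\{d,H\}\log(H/\varepsilon)$, where $H$ is the effective horizon. His
algorithm also combines lookahead with values stored on a grid. That result
concerns one budget and is uniform in $d$ and $H$. We fix these parameters and
obtain matching exponents for two budgets and two players. The trade-off itself
has been studied empirically~\cite{jones,moerland}.

Our lower bound borrows three ideas from query complexity. The first is to use
parity to make hardness compose~\cite{anshu}. The second is to answer queries
while postponing access to a hidden bit~\cite{glss}. The third is to choose a
hard distribution by comparing score with expected cost~\cite{bb}. The new step
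is to preserve hardness when subgames are shared and a constant fraction of
them may have been solved during training.

\section{The Training--Search Law}

We proceed from a single search tree to a complete agent.
Section~\ref{sec:exponent} defines the search exponent and shows that search
contracts the error of any value prior at that rate. Section~\ref{sec:learn}
supplies the prior. Section~\ref{sec:fold} gives the hard games, and
Section~\ref{sec:law} combines the pieces. Table~\ref{tab:rates} collects the
rates, and all proofs are in the appendix.

\begin{table}[t]
\centering
\caption{Optimal worst-case exploitability, for $T\ge2mn$.}
\label{tab:rates}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Setting} & \textbf{Rate}\\
\midrule
No smoothness, any $N$ & $T^{-\beta+o(1)}$\\
$\alpha$-H\"older value, constant $T$ & $\Theta((N+1)^{-\alpha/d})$\\
$\alpha$-H\"older value & $(N+T)^{-\alpha/d}\,T^{-\beta+o(1)}$\\
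Lipschitz value, turn-based, $m\ge n$ &
  $\Theta\bigl((N+T)^{-1/d}\,T^{-\log(1/\gamma)/\log m}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Search Exponent}\label{sec:exponent}

Suppose that evaluating a state to accuracy $\varepsilon$ costs
$\varepsilon^{-p}$. A search can then buy coarse estimates of its frontier
cheaply and fine estimates at a higher price. The following finite problem
tests whether it can deliver the root value at a price consistent with the same
exponent. Fix $\theta=4/3$.

\begin{definition}[Frontier test]\label{def:test}
Let $\Gamma$ be a complete depth-$k$ game tree with $m\times n$ joint actions,
discount $\gamma$, and known real rewards of arbitrary size. Put $L=k^2$. Each
leaf $\ell$ has value $\sum_{i=0}^{L}\theta^iz_{\ell,i}$, with unknown digits
$z_{\ell,i}\in\{-1,1\}$. Let $F_\Gamma(z)$ be the root value. Call $z$
\emph{valid} if $|F_\Gamma(z)|\ge\gamma^k$. Reading $z_{\ell,i}$ costs
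$\theta^{-pi}$.

A \emph{tester} is a randomized decision tree that returns the sign of
$F_\Gamma(z)$ with probability at least $2/3$ for every valid $z$. Its cost is
its largest expected cost on a valid input. Let $C_k(p)$ be the supremum over
$\Gamma$ of the least cost of a tester, and define
\[
  p^*=\inf\bigl\{p>0:\ C_k(p)\le\gamma^{-pk}\text{ for infinitely many }k\bigr\},
  \qquad \beta=1/p^* .
\]
\end{definition}

The exponent $\beta$ depends only on $\gamma,m,n$.

\begin{lemma}[Range of the exponent]\label{lem:range}
\[
  \frac{\log(1/\gamma)}{\log(mn)}\le\beta\le\frac{\log(1/\gamma)}{\log\max\{m,n\}}.
\]
\end{lemma}

\begin{lemma}[Contraction by finite search]\label{lem:search}
Fix $\xi>0$. There is a search procedure with the following property, in every
deterministic game on any state space. Given $\delta$, a function $\widehat V$
with $\norm{\widehat V-V^*}\le\delta$, a state $s$, and a budget of $T\ge0$
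calls, it returns $v$ with
\[
  \E|v-V^*(s)|\le C\delta\,(T+1)^{-\beta+\xi}.
\]
\end{lemma}

\subsection{Learning the Prior}\label{sec:learn}

Let $\Pi_j$ denote tensor-product polynomial interpolation of degree
$\lceil\alpha\rceil-1$ on each dyadic cube of side $2^{-j}$. Training starts
from $V_0=0$ and runs fitted minimax value iteration on successively finer
grids:
\begin{equation}\label{eq:train}
  V_j=\Pi_j\shapley^DV_{j-1}.
\end{equation}
Interpolation can amplify errors, but a constant depth $D$ offsets this.

\begin{lemma}[Training]\label{lem:train}
For every $N\ge0$ and every game in $\mathcal G_\alpha$, at most $N$ calls
suffice to construct $\widehat V$ with
$\norm{\widehat V-V^*}\le C(N+1)^{-\alpha/d}$.
\end{lemma}

\subsection{Folding Hard Trees}\label{sec:fold}

A game with $M$ states can be placed in $\mathcal G_\alpha$ by scaling its
rewards by about $M^{-\alpha/d}$. A sharp lower bound therefore needs games
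that are as hard as any search tree and have barely more states than the agent
has calls.

\begin{theorem}[Small hard games]\label{thm:fold}
Fix $0<p<p^*$. For all $N\ge0$ and $T\ge1$ there is a distribution over
deterministic games and start states, on a common set of at most
$C(N+T)\log(2T)$ states, under which every $(N,T)$-agent has mean
exploitability at least $c\,T^{-1/p}$. This holds even if each training call at
a state $s$ also returns the matrix $Q^*(s,\cdot)$.
\end{theorem}

The number of states is optimal up to the logarithm, since an agent can read an
entire game with $(N+T)/(mn)$ states.

\subsection{The End-to-End Bound}\label{sec:law}

\begin{theorem}[Training--search law]\label{thm:law}
Fix $\alpha\ge0$ and $\xi>0$. For all $N\ge0$ and $T\ge2mn$,
\[
  c\,(N+T)^{-\alpha/d}\,T^{-\beta-\xi}
  \ \le\ \mathcal E_\alpha(N,T)\ \le\
  C\,(N+T)^{-\alpha/d}\,T^{-\beta+\xi}.
\]
The upper bound is attained by an agent that retains only a value function from
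training. The lower bound holds even if training calls also return
$Q^*(s,\cdot)$ and, for $\alpha>0$, all the functions $r(\cdot,a)$ and
$Q^*(\cdot,a)$ lie in the unit H\"older ball.
\end{theorem}

The case $\alpha=0$ identifies $\beta$ as the minimax exponent of search
without learning. For $\alpha>0$, the budgets at which the optimal
exploitability equals $\varepsilon$ satisfy
\[
  N+T=\varepsilon^{-d/\alpha}\,T^{-\beta d/\alpha+o(1)}.
\]
This is a straight line on logarithmic axes until $T$ reaches $N$. Search
replaces more training when the state dimension is high or the value is rough.
With no offline phase, $\varepsilon^{-1/(\alpha/d+\beta)+o(1)}$ calls per move
are necessary and sufficient, which is polynomially fewer than either learning
or search would need alone. The theorem also limits regret and strategy
transfer: on these classes, such priors cannot improve the worst-case
exponents.

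The hard games behind Theorem~\ref{thm:law} have discontinuous dynamics. In the
turn-based case this can be avoided, and we can also constrain the size of the
network.

\begin{theorem}[Turn-based games]\label{thm:turn}
Let $m\ge n$, $\beta_1=\log(1/\gamma)/\log m$, and $T\ge2mn$. Consider the
turn-based games in $\mathcal G_1$.
\begin{enumerate}
\item[(a)] The optimal worst-case exploitability of an $(N,T)$-agent is
$\Theta\bigl((N+T)^{-1/d}T^{-\beta_1}\bigr)$.
\item[(b)] If training is unlimited but only $S$ bits of its output are kept,
the optimal worst-case exploitability lies between
$c\,((S+1)T)^{-1/d}T^{-\beta_1}$ and $C\,(S+1)^{-1/d}T^{-\beta_1}$.
\end{enumerate}
Both lower bounds hold with Lipschitz rewards and a single known transition map
that is affine and nonexpansive in the state.
\end{theorem}

\section{Conclusion}

In deterministic zero-sum games with H\"older values, the optimal rates of
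training and search multiply, and a value function is a sufficient interface
between them. The results concern worst-case simulator calls. The constants are
large, and the search procedure is not proposed as a practical algorithm. We
have not found a closed form for $\beta$, and Theorem~\ref{thm:turn}(b) leaves
a gap of $T^{1/d}$. We also do not know the exact law for simultaneous moves
when the dynamics are Lipschitz or the simulator is noisy.

\section*{AI Use Disclosure}
This paper and its proofs were produced by an AI system.

\begin{thebibliography}{99}\small
\bibitem{anshu} A.~Anshu, D.~Gavinsky, R.~Jain, S.~Kundu, T.~Lee,
P.~Mukhopadhyay, M.~Santha and S.~Sanyal. A composition theorem for randomized
query complexity. FSTTCS, 2017.
\bibitem{becker} T.~Becker and Z.~Sunberg. Simultaneous AlphaZero: Extending
tree search to Markov games. arXiv:2512.12486, 2025.
\bibitem{belomestny} D.~Belomestny. The cost of solving a discounted Bellman
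equation at one state. arXiv:2612.24076, 2026.
\bibitem{bb} S.~Ben-David and E.~Blais. A new minimax theorem for randomized
algorithms. FOCS, 2020.
\bibitem{chow} C.-S.~Chow and J.~Tsitsiklis. An optimal one-way multigrid
algorithm for discrete-time stochastic control. \emph{IEEE Trans.\ Automatic
Control}, 1991.
\bibitem{glss} D.~Gavinsky, T.~Lee, M.~Santha and S.~Sanyal. A composition
theorem for randomized query complexity via max-conflict complexity. ICALP,
2019.
\bibitem{hren} J.-F.~Hren and R.~Munos. Optimistic planning of deterministic
systems. EWRL, 2008.
\bibitem{jones} A.~Jones. Scaling scaling laws with board games.
arXiv:2104.03113, 2021.
\bibitem{kmn} M.~Kearns, Y.~Mansour and A.~Ng. A sparse sampling algorithm for
near-optimal planning in large Markov decision processes. \emph{Machine
Learning}, 2002.
\bibitem{kt} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat.\ Nauk},
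1959.
\bibitem{kl} V.~Kova\v r\'ik and V.~Lis\'y. Analysis of Hannan consistent
selection for Monte Carlo tree search in simultaneous move games.
\emph{Machine Learning}, 2020.
\bibitem{moerland} T.~Moerland et al. Think too fast nor too slow: The
computational trade-off between planning and reinforcement learning.
arXiv:2005.07404, 2020.
\bibitem{sw} M.~Saks and A.~Wigderson. Probabilistic Boolean decision trees and
the complexity of evaluating game trees. FOCS, 1986.
\bibitem{shah} D.~Shah, V.~Somani, Q.~Xie and Z.~Xu. On reinforcement learning
for turn-based zero-sum Markov games. arXiv:2002.10620, 2020.
\bibitem{shapley} L.~Shapley. Stochastic games. \emph{PNAS}, 1953.
\bibitem{silver} D.~Silver et al. A general reinforcement learning algorithm
that masters chess, shogi, and Go through self-play. \emph{Science}, 2018.
\bibitem{ws} A.~Winnicki and R.~Srikant. A new policy iteration algorithm for
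reinforcement learning in zero-sum Markov games. arXiv:2303.09716, 2023.
\end{thebibliography}

\appendix
\section{Theoretical Results}

The quantity $C_k(p)$ is nonincreasing in $p$, while $\gamma^{-pk}$ is
increasing. The set defining $p^*$ is therefore closed upward, and
\begin{align}
  p^*<p'<p &\ \Longrightarrow\ C_k(p)\le\gamma^{-p'k}
    \text{ for infinitely many }k,\label{eq:above}\\
  0<p<p'<p^* &\ \Longrightarrow\ C_k(p)>\gamma^{-p'k}
    \text{ for all large }k.\label{eq:below}
\end{align}

\subsection{Range of the search exponent}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Reading every digit shows $C_k(p)\le(k^2+1)(mn)^k$, so
$p^*\le\log(mn)/\log(1/\gamma)$.

For the other bound, give Player~1 a very large reward whenever Player~2 does
not play its first action, and zero otherwise. The root value is then
$\gamma^k$ times the maximum of $m^k$ leaves. Shift the root rewards so that
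$F_\Gamma=-\gamma^k$ when all digits are $-1$. Changing $z_{\ell,0}$ at any one
of these leaves gives $F_\Gamma=\gamma^k$. On the all-negative input, a tester
must read each such digit with probability at least $1/3$. Hence
$C_k(p)\ge m^k/3$. Symmetrically, $C_k(p)\ge n^k/3$.
\end{proof}

\subsection{Contraction by finite search}

We use a form of bisection that tolerates wrong answers near the threshold. For
a sign $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq:bisect}
  |v-y|\le4w\ \text{ and }\ \sigma(v-y)\ge-w
  \quad\Longrightarrow\quad |v-(y+\sigma w)|\le3w=4w/\theta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Fix $p>p'>p^*$ and a large $k$ as in \eqref{eq:above}, with $6\gamma^k\le1/2$.
Put $K=4(mn)^k$. We claim that $V^*(s)$ can be estimated within $\varepsilon$,
with probability at least $2/3$, using at most $K(\delta/\varepsilon)^p$ calls.
If $\varepsilon\ge\delta$, return $\widehat V(s)$. Otherwise put
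$u=\varepsilon/(6\gamma^k)\ge2\varepsilon$. By induction on
$\lceil\log_2(\delta/\varepsilon)\rceil$, the claim holds at every accuracy at
least $u$.

\emph{Digits.} Expand the depth-$k$ tree at $s$, using at most $2(mn)^k$ calls.
For each leaf $\ell$, consider an initial estimate $y_\ell$ of $V^*(\ell)$ at
accuracy $u\theta^L$, and one further estimate at each accuracy $u\theta^i$,
$0\le i\le L$. Take each to be a median of $O(k)$ recursive runs, so that all
are accurate with probability at least $9/10$.

Start a running center at $y_\ell$. For $i=L,\dots,0$, let $z_{\ell,i}$ be the
sign of estimate $i$ minus the center, and add $u\theta^iz_{\ell,i}$ to the
center. Ties are broken positively. When the estimates are accurate,
\eqref{eq:bisect} gives
\[
  \Bigl|V^*(\ell)-y_\ell-u\sum_i\theta^iz_{\ell,i}\Bigr|\le3u .
\]
Let $G$ be the root value with leaf values $y_\ell+u\sum_i\theta^iz_{\ell,i}$.
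On this event $|G-V^*(s)|\le3\gamma^ku$.

We fix the random seeds of all these estimates in advance, so $z$ is well
defined. The procedure computes every $y_\ell$, but computes a digit, and the
coarser digits of the same leaf, only on request. A request for $z_{\ell,i}$
costs at most $k^{O(1)}K(\delta/u)^p\theta^{-pi}$ calls.

\emph{Tests.} The root value with leaf values $y_\ell$ is known and lies within
$4\gamma^ku\theta^L$ of $G$. Starting there, bisect for $G$ with steps
$w=\gamma^ku\theta^i$, $i=L,\dots,0$. For any center $y$, we have
$(G-y)/u=F_\Gamma(z)$ for a known tree $\Gamma$: absorb the $y_\ell$ into the
last rewards, subtract $y$ from the root rewards, and divide by $u$.

Run an optimal tester for $\Gamma$, stopping it if its cost would exceed
$12\gamma^{-p'k}$. By Markov's inequality, its error on valid inputs is at most
$5/12$. Take a majority of $O(\log k)$ runs. With probability at least $9/10$,
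every one of the $L+1$ tests whose input is valid is then answered correctly.
On an invalid input, $|G-y|<\gamma^ku\le w$, and either answer satisfies
\eqref{eq:bisect}. The final center is thus within $3\gamma^ku$ of $G$. It is
within $\varepsilon$ of $V^*(s)$ with probability at least $4/5$.

\emph{Cost.} Since $(\delta/u)^p=6^p\gamma^{pk}(\delta/\varepsilon)^p$, the
number of calls is at most
\[
  2(mn)^k+K(\delta/\varepsilon)^p\cdot k^{O(1)}\,6^p\gamma^{pk}
  \bigl[(mn)^k\theta^{-pk^2}+\gamma^{-p'k}\bigr].
\]
The factor after the dot is at most $1/2$ if $k$ was chosen large enough. This
proves the claim.

Finally, assume without loss of generality that $\xi<\beta$. Choose $p>p^*$
with $p(\beta-\xi)<1$, and set $\varepsilon=\delta T^{-\beta+\xi}$. For large
$T$, the budget allows a median of $O(\log T)$ runs with failure probability at
most $T^{-\beta}$. Project this median onto
$[\widehat V(s)-\delta,\widehat V(s)+\delta]$. Its expected error is at most
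$\varepsilon+2\delta T^{-\beta}$. For bounded $T$, return $\widehat V(s)$.
\end{proof}

\subsection{Fitted minimax value iteration}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
For $\alpha=0$ take $\widehat V=0$. For $\alpha>0$, use the same
$\lceil\alpha\rceil^d$ interpolation nodes, rescaled, in every cube. Then
$\norm{\Pi_jg}\le\Lambda\norm g$ for a constant $\Lambda$. Since $\Pi_j$
reproduces Taylor polynomials, $\norm{\Pi_jV^*-V^*}\le C_02^{-j\alpha}$ for a
constant $C_0\ge1$. Choose $D$ with $\Lambda\gamma^D\le2^{-\alpha-1}$. The
iterates \eqref{eq:train} satisfy
\[
  \norm{V_j-V^*}\le C_02^{-j\alpha}+2^{-\alpha-1}\norm{V_{j-1}-V^*},
\]
so $\norm{V_j-V^*}\le2C_02^{-j\alpha}$ by induction. Each interpolation node
requires at most $2(mn)^D$ calls. The first $j$ iterations therefore use
$O(2^{jd})$ calls. Stop at the last iterate that the budget allows.
\end{proof}

\subsection{A subgame that hides its value}

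Fix $0<p<p^*$. For a depth $k$, put $L=k^2$ and
$\kappa=\lceil\log_2(L+1)\rceil$. Let $t$ be the power of two in $[k^3,2k^3)$,
and let $\Delta\ge1$ be the least integer with
\begin{equation}\label{eq:Delta}
  \theta^\Delta\ge\gamma^{-k-2-2\log_2t}\,(2/\gamma)^\kappa .
\end{equation}
Then $\theta^\Delta=\gamma^{-k}k^{O(1)}$. Put $W=13\theta^{p\Delta}$ and
$\zeta=(4/5)^{t-2}$. By \eqref{eq:below}, we can fix $k$ so large that
\begin{equation}\label{eq:k}
  C_k(p)>W,\qquad 2\zeta\,\theta^{pL}\le1/W .
\end{equation}
Fix a tree $\Gamma$ for which every tester costs more than $W$. From now on,
all these objects are constants. The \emph{sign} of a valid input $z$ means the
sign of $F_\Gamma(z)$.

\begin{lemma}[Hard distribution]\label{lem:hard}
There is a distribution $\nu$ on valid inputs, giving each sign probability at
least $1/3$, with the following property. Say that an input \emph{opens} when
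the digits read so far first give one sign conditional probability at least
$3/4$. For every adaptive reading strategy,
$\Pr(\text{the input opens})\le4\,\E[\text{cost}]/W$.
\end{lemma}

\begin{proof}
Allow decision trees to abstain, and give them the score
$\mathbf 1_{\rm right}-2\cdot\mathbf 1_{\rm wrong}-\text{cost}/W$. Suppose some
randomized tree had positive expected score on every valid input. Repeating it
until it answers would give error below $1/3$ and expected cost
$\E[\text{cost}]/\Pr(\text{answer})<W$, contrary to the choice of $\Gamma$. By
the minimax theorem for finite games, there is a $\nu$ under which every tree
has expected score at most zero.

The two trees that answer without reading show that each sign has probability
at least $1/3$. Given any reading strategy, stop when the input opens and
report the likelier sign, abstaining if it never opens. The expected score is
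at least $\frac14\Pr(\text{open})-\E[\text{cost}]/W$, which gives the bound.
\end{proof}

A \emph{share} is a pair $(z,z')$ drawn from $\nu\otimes\nu$ conditional on the
event $O$ that its two halves have opposite signs. Its sign is the sign of $z$,
which is uniform. The share opens when either half opens, as judged under $\nu$
from the digits read in that half. Until then it is \emph{closed}.

While a share is closed, the conditional odds of its sign lie in $[1/9,9]$, so
the conditional mean of its sign has absolute value at most $4/5$. Moreover,
for every reading strategy,
\begin{equation}\label{eq:share}
  \Pr(\text{the share opens})\le12\,\E[\text{cost}]/W .
\end{equation}
To see this, stop the strategy when the share opens. Under $\nu\otimes\nu$,
Lemma~\ref{lem:hard} applied to each half gives the bound with constant $4$.
Since $\Pr(O)\in[4/9,1/2]$, conditioning on $O$ multiplies the probability of
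opening by at most $9/4$. Every query is made at a closed history $H$, where
$\Pr(O\mid H)\ge3/8$. Conditioning therefore multiplies the expected cost by at
least $3/4$. This proves \eqref{eq:share}.

Let $\mu$ be the law of $t$ independent shares, viewed as a vector in
$\{-1,1\}^B$. Let $x$ be the product of their signs, and let $\mu_x$ be the
conditional law given $x$. Call the $B$ coordinates \emph{ports}. If port $b$
is a digit of index $i$, put $\Delta_b=\Delta+i$.

\begin{lemma}[Postponing the sign]\label{lem:sampler}
There is a randomized sampler that has access to $x$, answers adaptive queries
to distinct ports, and satisfies the following.
\begin{enumerate}
\item[(i)] For either value of $x$, the answers have the same law as the
corresponding coordinates of a vector drawn from $\mu_x$.
\item[(ii)] Suppose the querier may declare at most one query \emph{free}, at
the time it is made, and the others are \emph{paid}. Then
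\[
  \Pr(\text{the sampler reads }x)\le
  \E\sum_{\text{paid queries }b}\theta^{-p\Delta_b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a history $H$ of answers, let $g(H)=\E_\mu[x\mid H]$. This is the product
of the conditional means of the share signs, and $\mu_x(H)=\mu(H)(1+xg(H))$. If
$H'$ extends $H$ by one answer, then
\[
  \mu_x(H'\mid H)=\mu(H'\mid H)\,\frac{1+xg(H')}{1+xg(H)} .
\]
At the first query the fraction is one, because an untouched share has mean
zero. The sampler answers this query from $\mu$.

At a later query, suppose that at most one share has opened. At least $t-2$
shares are closed both before and after the answer, so $|g(H)|,|g(H')|\le\zeta$
and the fraction is at least $1-2\zeta$. With probability $1-2\zeta$, the
sampler answers from $\mu(\cdot\mid H)$. Otherwise it reads $x$ and answers
from the probability distribution
\[
  \bigl[\mu_x(\cdot\mid H)-(1-2\zeta)\mu(\cdot\mid H)\bigr]/(2\zeta).
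\]
If two shares have opened, or $x$ has already been read, it reads $x$ and
answers from $\mu_x(\cdot\mid H)$. In every case the answer has conditional law
$\mu_x(\cdot\mid H)$, proving (i).

For (ii), stop the interaction when $x$ is read. Let $P$ be the total cost of
the paid queries up to and including that time, with costs as in
Definition~\ref{def:test}. There are no more coin tosses than paid queries, and
each paid query costs at least $\theta^{-pL}$. By \eqref{eq:k}, a coin causes
the read with probability at most $2\zeta\theta^{pL}\E P\le\E P/W$.

Before the read, the answers can be generated from one vector with law $\mu$,
independent of the coins. If two shares open, one of them opens without having
received a free query. Apply \eqref{eq:share} to each share, stopping at any
free query to it and treating the other shares as independent randomness.
Summing bounds the probability of this event by $12\E P/W$. The total is
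$13\E P/W=\theta^{-p\Delta}\E P$, as required.
\end{proof}

\begin{lemma}[Units]\label{lem:unit}
For every $v>0$ there is an acyclic game fragment of constant size, with
rewards of size $O(v)$, having $B$ ports as exits and two output states labeled
$+1$ and $-1$. It may also exit to an absorbing state of value zero. If $z$ is
in the support of $\mu_x$ and each port $b$ leads to a state of value
$z_b\,v\theta^{\Delta_b}$, then output $\lambda$ has value $\lambda xv$. The
fragment does not depend on $z$ or $x$.
\end{lemma}

\begin{proof}
We use two kinds of state, padding the action sets with duplicate actions. At a
choice state, one player selects between two options, each consisting of a
reward and a successor. This computes a maximum or a minimum. At an averaging
state, Player~1's action selects a successor of value $v_1$ or $v_2$, and the
rewards are those of matching pennies with stake $R$:
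\[
  \val\begin{pmatrix}R+\gamma v_1&-R+\gamma v_1\\-R+\gamma v_2&R+\gamma v_2\end{pmatrix}
  =\frac\gamma2(v_1+v_2)\qquad\text{if }2R\ge\gamma|v_1-v_2| .
\]
Indeed, uniform play guarantees this amount to Player~1, and Player~2 can make
both rows pay exactly this amount. A fixed multiple of $v$ suffices for $R$.

Put $u=v\theta^\Delta(\gamma/2)^\kappa$. For each half $\tilde z$ of each
share, take a copy of $\Gamma$ with rewards multiplied by $u$. Replace each
leaf $\ell$ by a binary averaging tree of depth $\kappa$ over its $L+1$ ports,
sending unused branches to the absorbing state. The leaf then has value
$u\sum_i\theta^i\tilde z_{\ell,i}$, and the root has value
$uF_\Gamma(\tilde z)$.

Let $v'=v\gamma^{-2\log_2t}$. By \eqref{eq:Delta}, $\gamma^{k+2}u\ge v'$. Two
choice states above the root compute
\[
  \max\bigl\{-v',\ \gamma\min\{v'/\gamma,\ \gamma uF_\Gamma(\tilde z)\}\bigr\}
  =v'\operatorname{sign}F_\Gamma(\tilde z).
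\]
A share of sign $\sigma$ thus supplies states of values $\sigma v'$ and
$-\sigma v'$. For signs $\sigma,\sigma'$ we have
\[
  \sigma\sigma'=\max\{\min\{\sigma,\sigma'\},\min\{-\sigma,-\sigma'\}\},
\]
and replacing $\sigma'$ by $-\sigma'$ gives $-\sigma\sigma'$. Combine the $t$
shares in a balanced binary tree using these formulas. This takes $2\log_2t$
layers of choice states and yields outputs of values $xv$ and $-xv$.
\end{proof}

\subsection{Folding}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Let $J$ be the least integer with $\theta^{pJ}\ge8T$. Put $Y=(B+1)(N+T)+1$ and
$M=\lceil Y/\eta\rceil$, where $\eta\in(0,1)$ is a small constant chosen in
Step~3.

\emph{Step 1: the game.} At each level $j=0,\dots,J+\Delta+L$, place $M$ units
of amplitude $v_j=\theta^{j-J}$. Give each unit $U$ an independent uniform sign
$x_U$. A unit at a level $j\ge J$ is \emph{terminal}: its output $\lambda$ pays
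$\lambda x_Uv_j$ and moves to the absorbing state.

A unit at a level $j<J$ is the fragment of Lemma~\ref{lem:unit}. For each such
unit, independently draw $z_U\sim\mu_{x_U}$. For each port $b$, draw an
independent uniform target $U'$ at level $j+\Delta_b$, and connect the port to
the output of $U'$ with label $z_{U,b}\,x_{U'}$. By backward induction, output
$\lambda$ of every level-$j$ unit $U$ has value $\lambda x_Uv_j$.

Add to each level-zero unit a state at which Player~1 chooses between its two
outputs. Start at this state in a uniformly random level-zero unit. The first
move is then a guess of that unit's sign, and a wrong guess loses $2\gamma v_0$
against an optimal opponent. There are $O((N+T)\log2T)$ states, and
$v_0\ge cT^{-1/p}$. The rewards are bounded by a constant, by which we may
divide them. It remains to show that every agent guesses wrongly with
probability at least $3/8$.

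We strengthen the simulator. A call anywhere in a nonterminal unit reveals the
targets and labels of all its ports. A call in a terminal unit reveals its
sign. During training, a call in $U$ also reveals $x_U$ and, if $U$ is
nonterminal, $z_U$. These determine $Q^*$ throughout $U$.

\emph{Step 2: simulation from a tree.} An \emph{address} is a sequence of
ports. The empty address $\varnothing$ has level zero. An address $h$ of level
$j<J$ has children $hb$ of levels $j+\Delta_b$, and addresses of level at least
$J$ are terminal. Draw a uniform sign $X_\varnothing$ and independent uniform
labels $\lambda_h$. Recursively draw
\begin{equation}\label{eq:tree}
  Z_h\sim\mu_{X_h},\qquad X_{hb}=\lambda_{hb}Z_{h,b}.
\end{equation}
We simulate the agent up to its first move, knowing the labels $\lambda_h$ and
looking up a sign $X_h$ only when necessary.

A unit is \emph{seen} once it has been queried, drawn as a target, or drawn as
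the start. When first seen, it either receives an address $h$ or becomes
\emph{public}. A unit with address $h$ has sign $X_h$ and port vector $Z_h$.
For a public unit, the simulation draws a uniform sign and the corresponding
port vector itself. A unit that is queried while unseen becomes public. On the
first query to a nonterminal unit $U$, draw its targets one at a time. For port
$b$ with target $U'$, proceed as follows.
\begin{itemize}
\item If $U$ has address $h$ and $U'$ is unseen, give $U'$ the address $hb$ and
report the label $\lambda_{hb}$. No lookup is needed.
\item Otherwise, make $U'$ public if it is unseen. If $U$ has address $h$,
declare $hb$ \emph{hit}. If $U'$ has an address, declare that address hit. Then
look up the signs at these addresses. They determine the label
$z_{U,b}\,x_{U'}$, which we report.
\end{itemize}
All units seen in training are public. After training, draw the start unit. If
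it is unseen, give it address $\varnothing$. Otherwise declare $\varnothing$
hit and look up $X_\varnothing$. Finally, a call to a terminal unit with
address $h$ is answered by looking up $X_h$. There are at most $T$ such calls.

This simulation is exact. Whenever a unit is first seen, its sign is uniform
and independent of all the variables assigned to earlier units. For a unit with
address $hb$, this follows from the fresh label $\lambda_{hb}$. Its port vector
and targets then have the conditional laws prescribed in Step~1.

\emph{Step 3: hits rarely reach the root.} At any time, call an address
\emph{spoiled} if it has been hit or if at least two of its children are
spoiled. We claim that
\begin{equation}\label{eq:spoiled}
  \Pr(\varnothing\text{ is ever spoiled})\le1/8 .
\end{equation}
At most $Y$ units are seen and at most $Y$ draws are made, including the draw
of the start. Fix a set $A$ of $q$ addresses. A draw can hit $A$ in two ways.
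It may be the draw for an address in $A$ and land on a seen unit. There are at
most $q$ such draws, each landing on a seen unit with conditional probability
at most $\eta$. Alternatively, it may land on a unit whose address is in $A$,
which has conditional probability at most $q/M$.

Thus the conditional probabilities of hitting $A$ sum to at most $2q\eta$ along
every run. If $I$ counts the draws that hit $A$, the exponential
supermartingale bound gives
$\E\,\eta^{-I}\le\exp((\eta^{-1}-1)2q\eta)\le e^{2q}$. Each draw hits at most
two addresses, so
\[
  \Pr(\text{all of }A\text{ is hit})\le\Pr(I\ge q/2)\le(e^2\sqrt\eta)^q .
\]
If the root is spoiled, there is a full binary subtree rooted at $\varnothing$
whose leaves are all hit. There are at most $(4B^2)^q$ such subtrees with $q$
leaves. Choose $\eta$ so that $\sum_{q\ge1}(4e^2B^2\sqrt\eta)^q\le1/8$. This
proves \eqref{eq:spoiled}.

\emph{Step 4: search rarely reaches the root.} We now generate \eqref{eq:tree}
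on demand. Put an independent sampler from Lemma~\ref{lem:sampler} at each
nonterminal address. The first request for $X_{hb}$ queries port $b$ of the
sampler at $h$ and multiplies the answer by $\lambda_{hb}$. When that sampler
reads its sign, it requests $X_h$. Answers are stored.

This does not change the joint law of $X_\varnothing$ and the simulation. By
part (i) of the lemma, the root sampler can be replaced by a vector drawn in
advance. The signs of its children are then fixed, and reading them has no side
effect, so their samplers can be replaced in the same way. Continuing downward
recovers \eqref{eq:tree}.

Let $E_h$ be the event that $X_h$ is first requested while $h$ is unspoiled.
Suppose $h$ is nonterminal. The simulation looks up $X_h$ directly only after
$h$ is hit, so on $E_h$ the request comes from the sampler at $h$. Consider the
queries to this sampler made before $h$ is spoiled, and declare a query to $b$
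free if $hb$ is spoiled at that time. At most one query is free, and a paid
query to $b$ implies $E_{hb}$. Until it reads its sign, the sampler affects the
rest of the process only through its answers. Part (ii) therefore gives
\[
  \Pr(E_h)\le\sum_b\theta^{-p\Delta_b}\Pr(E_{hb}).
\]
For terminal $h$, the event $E_h$ requires one of the $T$ online calls to be
made in the unit with address $h$. Terminal addresses have level at least $J$,
so iteration yields
\[
  \Pr(E_\varnothing)\le\theta^{-pJ}\sum_{h\text{ terminal}}\Pr(E_h)
  \le\theta^{-pJ}T\le1/8 .
\]
Together with \eqref{eq:spoiled}, this shows that $X_\varnothing$ is never
requested with probability at least $3/4$. On that event the start unit has
sign $X_\varnothing$, and the run is identical for both values of this sign.
The guess is therefore wrong with probability at least $3/8$.
\end{proof}

\subsection{The end-to-end bound}

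\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} Apply Lemma~\ref{lem:train} offline if
$N\ge\lfloor T/2\rfloor$. Otherwise apply it with $\lfloor T/2\rfloor$ calls
before the first move. Either way, the prior has error at most
$\delta=C(N+T)^{-\alpha/d}$, and at least $T/2\ge mn$ calls remain for each
move.

At a state $s$, query all $mn$ joint actions. Divide the remaining calls
equally among the successors and apply Lemma~\ref{lem:search} to each. This
gives a matrix $\widehat Q$ with
$\E\norm{\widehat Q-Q^*(s,\cdot)}\le C\delta T^{-\beta+\xi}$, conditionally on
the past. Play an optimal mixed action $\pi$ for $\widehat Q$. For every action
$a^2$ of the opponent,
\[
  \sum_{a^1}\pi(a^1)Q^*(s,a^1,a^2)\ge V^*(s)-2\norm{\widehat Q-Q^*(s,\cdot)} .
\]
Multiply the inequality at time $j$ by $\gamma^j$, take expectations, and sum.
The value terms telescope, leaving exploitability at most
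$2C\delta T^{-\beta+\xi}/(1-\gamma)$.

\emph{Lower bound.} Apply Theorem~\ref{thm:fold} with $1/p=\beta+\xi/2$. Write
$(f_0,r_0)$ for the resulting finite game and $M_0$ for its number of states.
Partition the cube into $g^d$ equal cells, where $g=\lceil M_0^{1/d}\rceil$.
Assign one cell to each state, and treat unused cells as absorbing states with
zero reward.

Represent a point by its cell $q$ and its local coordinate $y\in[0,1]^d$,
assigning boundary points to cells arbitrarily. Fix a smooth function
$\varphi:[0,1]^d\to[0,1]$ that is supported in the interior and equals one at
the center. For $\omega=c_1g^{-\alpha}$, define
\[
  f((q,y),a)=(f_0(q,a),y),\qquad r((q,y),a)=\omega\varphi(y)\,r_0(q,a).
\]
Since $\val$ is positively homogeneous, $V^*(q,y)=\omega\varphi(y)V_0^*(q)$,
and likewise for $Q^*$. These functions and the rewards are sums of disjointly
supported bumps of width $1/g$ and height $O(c_1g^{-\alpha})$. For a small
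constant $c_1$, we have $|r|\le1$, and for $\alpha>0$ all of them lie in the
unit H\"older ball.

Each call to this game can be answered with one call to the finite game.
Starting at the center of the start cell therefore gives mean exploitability at
least
\[
  c\,\omega\,T^{-1/p}\ge c'\bigl((N+T)\log2T\bigr)^{-\alpha/d}T^{-\beta-\xi/2}.
\]
The remaining factor $T^{-\xi/2}$ absorbs the logarithm.
\end{proof}

\subsection{Turn-based games}

\begin{proof}[Proof of Theorem~\ref{thm:turn}]
\emph{Upper bounds.} Each state has at most $m$ distinct successors. Half of
the budget therefore allows exact search to depth $\log_mT-O(1)$, which
contracts the error of the prior by $O(T^{-\beta_1})$. For (a), obtain the
prior as in the preceding proof. For (b), store the index of an approximation
to $V^*$ in a net of the Lipschitz ball. There is a net with at most $2^S$
elements and radius $O((S+1)^{-1/d})$~\cite{kt}. The same telescoping argument
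bounds the exploitability.

\emph{Hard games.} Player~2 has no influence. For $a^1\in\{0,\dots,m-1\}$, let
\[
  f(s,a)=\bigl(s_2,\dots,s_d,(s_1+a^1)/m\bigr).
\]
Call a point of $(0,1)^d$ a \emph{root} if every coordinate has a terminating
base-$m$ expansion of length exactly $R$, where $R\ge1$ is chosen below. There
are $M=((m-1)m^{R-1})^d$ roots. A step rotates the coordinates and prepends one
digit to one of them. A reachable point therefore determines its depth, its
root, and the actions leading to it.

Let $D$ be the least integer with $m^D\ge64T$, and fix an integer $D_0\ge0$
with $\gamma^{D_0+1}\le(1-\gamma)/2$. All points of depth at most $D+D_0$ lie
on a lattice of spacing
\[
  w=m^{-R-\lceil(D+D_0)/d\rceil}\ge c\,(Mm^D)^{-1/d}.
\]
For each root $i$, choose a goal $y_i$ independently and uniformly among its
$m^D$ descendants at depth $D$. Set
\[
  r(s,a)=(1-\gamma)\max_i\bigl(w/2-\norm{s-y_i}\bigr)_+ .
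\]
The dynamics are nonexpansive, so $V^*$ is $1$-Lipschitz, and it is bounded by
one.

Put $\rho=(1-\gamma)w/2$. From root $i$, moving to $y_i$ earns at least
$\rho\gamma^D$. After a wrong first move, all rewards through time $D+D_0$
vanish, and the return is at most $\rho\gamma^D/2$. A wrong first move thus
loses at least
\begin{equation}\label{eq:loss}
  c\,(Mm^D)^{-1/d}\,T^{-\beta_1}.
\end{equation}

A call tests at most one candidate goal. We may generate the goals by drawing
independent uniform ranks in $\{1,\dots,m^D\}$ and placing each goal at the
candidate with that rank, in the order in which the candidates of its tree are
first tested. Untested candidates come last. Call a tree \emph{lucky} if its
rank is at most $m^D/8$. Call a first move \emph{blind} if its tree has had at
most $m^D/8$ tests, all unsuccessful. Given the transcript, a blind move is
correct with probability at most $(1/m)/(7/8)\le4/7$.

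\emph{Lower bound in (a).} Take the least $R\ge1$ with $Mm^D\ge32N$, so that
$Mm^D=O(N+T)$. At most half of the trees receive more than $m^D/16$ training
calls. A uniformly random root belongs to a lucky tree with probability at most
$1/8$. The first move from this root is therefore blind with probability at
least $3/8$, and \eqref{eq:loss} gives the bound.

\emph{Lower bound in (b).} Fix the agent's random bits and one $S$-bit string.
Run its first move from each of the $M$ roots in turn, revealing each goal
after the corresponding move. These runs make at most $MT\le Mm^D/64$ calls, so
at most $M/8$ trees receive more than $m^D/8$ of them. By Hoeffding's
inequality, at most $M/4$ trees are lucky, except with probability $e^{-cM}$.
In that case at least $5M/8$ moves are blind.

Each blind move is wrong with conditional probability at least $3/7$. By
Azuma's inequality, at least $M/8$ moves are wrong, except with total
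probability $2e^{-cM}$. Take the least $R\ge1$ with $M\ge C(S+1)$, for a large
constant $C$. A union bound shows that, with probability at least $1/2$, each
of the $2^S$ strings leads to at least $M/8$ wrong moves. Whichever string
training selects, the move from a random root is thus wrong with probability at
least $1/16$. Since $Mm^D=O((S+1)T)$, \eqref{eq:loss} completes the proof.
\end{proof}

\end{document}
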